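\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Norm-Range Partition via Cauchy--Schwarz:\\ One Short Proof for LSH based Maximum Inner Product Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Dai, Liu, Zhou and Cheng showed that splitting a dataset by norm lowers the query complexity of four hashing algorithms for maximum inner product search: $L_2$-ALSH, Sign-ALSH, Simple-LSH and Cross-LSH. The work in their proof lies in showing that a smaller normalization factor gives a smaller query exponent, which they argue case by case from the formulas for that exponent. In this paper, we replace the case analysis with one use of the Cauchy--Schwarz inequality and a comparison of chords of a concave function. No derivative is computed, and the argument covers any hash function of a Gaussian projection. It also closes a gap in the original treatment of $L_2$-ALSH.
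\end{abstract}

\section{Introduction}

In maximum inner product search (MIPS), we store a set $\mathcal{S}\subset\mathbb{R}^d$ of $n$ items, and a query $q$ asks for
\begin{equation}
\arg\max_{x\in\mathcal{S}} q^{\top}x .
\end{equation}
Locality sensitive hashing (LSH)~\citep{im} gives an approximate answer in time $O(n^{\rho}\log n)$ with $\rho<1$. Shrivastava and Li brought LSH to MIPS with $L_2$-ALSH~\citeyearpar{sl14} and Sign-ALSH~\citeyearpar{sl15}, and \citet{ns} followed with Simple-LSH. Each of these algorithms starts by dividing all items by the largest norm $M$ in the dataset.

Norm-range partition groups the items by norm and lets each group divide by its own largest norm. \citet{range} analyzed it for Simple-LSH, and \citet{h2} used a related partition. \citet{source} then introduced Cross-LSH and stated that the partition lowers the query complexity of all four algorithms. This result, their Theorem~2, is our subject.

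Its proof consists of a short count and a monotonicity statement: $\rho$ increases with $M$. \citet{range} observe the monotonicity on a plot. \citet{source} address it in their supplementary material, which contains the only earlier proof we know of. For Simple-LSH they differentiate a ratio of logarithms involving arccosines, change variables, and differentiate an auxiliary function. They reduce Sign-ALSH to this case and compute another derivative for Cross-LSH. For $L_2$-ALSH they invoke two properties of the Euclidean hash without proof, and one of these is false (Section~\ref{subsec:remarks}).

We treat the algorithms together. Each one hashes a function of a Gaussian projection, so its collision probability $K(t)$ at correlation $t$ satisfies
\[
K(st)^2\le K(s^2)K(t^2)
\]
by Cauchy--Schwarz. Thus $\psi(u)=-\log K(e^{-u})$ is concave. The exponent $\rho$ is the ratio of the values of $\psi$ at the two ends of an interval of fixed length. Decreasing $M$ slides this interval to the left, which lowers the ratio. The complete argument is Lemma~\ref{lem:concave}, Lemma~\ref{lem:mono} and the count in Theorem~\ref{thm:main}.

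The concavity of $\psi$ is a known fact, the log-convexity of noise stability. \citet{owz} introduced it to LSH, in its Boolean form, to prove lower bounds on $\rho$. The proof we include is the standard semigroup argument for the Gaussian noise operator, written as a conditioning; see \citet[Chapter~11]{od} for that operator. The final count is that of \citet{range,source}. Our contribution is the observation that this concavity yields the monotonicity for all the algorithms at once.

\textbf{Notations}: $\Vert\cdot\Vert$ is the Euclidean norm, logarithms are natural, and queries satisfy $\Vert q\Vert=1$. We write $M=\max_{x\in\mathcal{S}}\Vert x\Vert$.

\section{LSH based MIPS Algorithms}\label{sec:algs}

This section recalls the four algorithms and writes their exponents in a common form. Fix $S>0$, $0<c<1$ and $\delta>0$.

\begin{definition}
(Approximate MIPS) An index solves $(S,c)$-MIPS if, for every query $q$ such that some item has $q^{\top}x\ge S$, it returns an item with $q^{\top}x\ge cS$ with probability at least $1-\delta$.
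\end{definition}

Suppose a random hash makes $q$ collide with $x$ with probability at least $p_1$ when $q^{\top}x\ge S$, and at most $p_2<p_1$ when $q^{\top}x\le cS$. The usual LSH index then solves $(S,c)$-MIPS in query time $O(n^{\rho}\log n)$, where $\rho=\log p_1/\log p_2$ is called the hash quality~\citep{im,sl14}. Like \citet{source}, we suppress constants and take $n^{\rho}\log n$ as the query complexity.

\begin{definition}\label{def:gauss}
(Gaussian hash family) A Gaussian hash has the form $h(y)=g(Ay)$. Here $A$ is a matrix with $k$ rows and independent standard normal entries, and $g$ is a measurable map from $\mathbb{R}^k$ to a countable set, possibly random but independent of $A$. For unit vectors with $y^{\top}y'=t$, we write $K(t)=\mathbb{P}[h(y)=h(y')]$.
\end{definition}

The function $K$ is well defined because, in any dimension, $Ay$ and $Ay'$ are jointly Gaussian, each standard, with cross-covariance $tI_k$. We call such a pair $t$-correlated. For each algorithm below we name a map $g$ and a constant $\kappa>0$, both independent of $M$, such that $q$ and $x$ collide with probability $K(\kappa q^{\top}x/M)$. The hash quality is then
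\begin{equation}\label{eq:rho}
\rho(M)=\frac{\log K(\kappa S/M)}{\log K(c\kappa S/M)},\qquad M\ge\kappa S .
\end{equation}

\subsection{$L_2$-ALSH and Sign-ALSH}

Both algorithms have parameters $0<U<1$ and $m\ge1$. They scale an item to $\bar x=Ux/M$ and append $m$ coordinates to the item and the query. This leaves an error term $\varepsilon=\Vert\bar x\Vert^{2^{m+1}}$. The result of \citet{source} concerns the hash quality with $\varepsilon$ dropped, and so does ours.

$L_2$-ALSH appends $\Vert\bar x\Vert^{2^i}$ to $\bar x$ and $1/2$ to $q$, for $i=1,\dots,m$. The new vectors are at squared distance $1+m/4-2q^{\top}\bar x+\varepsilon$. They are hashed by $y\mapsto\lfloor(a^{\top}y+b)/r\rfloor$, with $a$ standard Gaussian and $b$ uniform on $[0,r]$. The collision probability $F_r(D)$ of this hash depends only on the distance $D$~\citep{diim}. Define $\sigma>0$ by $2\sigma^2=1+m/4$ and put $\kappa=U/\sigma^2$. Without $\varepsilon$, the squared distance is $\sigma^2(2-2t)$ with $t=\kappa q^{\top}x/M$. This equals $\Vert\sigma y-\sigma y'\Vert^2$ for unit vectors with inner product $t$. Hence \eqref{eq:rho} holds with $g(z)=\lfloor(\sigma z+b)/r\rfloor$.

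Sign-ALSH appends $1/2-\Vert\bar x\Vert^{2^i}$ to $\bar x$ and $0$ to $q$. The new vectors have cosine $q^{\top}\bar x/\sqrt{m/4+\varepsilon}$ and are hashed by $y\mapsto\mathrm{sign}(a^{\top}y)$. Hence \eqref{eq:rho} holds with $g=\mathrm{sign}$ and $\kappa=2U/\sqrt m$.

\subsection{Simple-LSH and Cross-LSH}

Both algorithms map $x$ to $[x/M;\sqrt{1-\Vert x\Vert^2/M^2}]$ and $q$ to $[q;0]$. These are unit vectors with inner product $q^{\top}x/M$, so $\kappa=1$. Simple-LSH uses $g=\mathrm{sign}$. Cross-LSH uses the cross-polytope hash~\citep{ailrs}, where $g(z)$ is the vector among $\pm e_1,\dots,\pm e_k$ nearest to $z/\Vert z\Vert$. For Cross-LSH, \citet{source} work with the approximate hash quality
\begin{equation}\label{eq:cross}
\rho(M)=\frac{M-S}{M+S}\Big/\frac{M-cS}{M+cS}
\end{equation}
in place of \eqref{eq:rho}. Our proof covers both versions.

\section{Concavity of Gaussian Hash Families}

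\begin{lemma}\label{lem:concave}
For every Gaussian hash family, $\psi(u)=-\log K(e^{-u})$ is finite, nonnegative and concave on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $Z,W,W'$ be independent standard Gaussian vectors in $\mathbb{R}^k$, independent of $g$. For $t\in(0,1]$, let the probability vector $\mu_t$ be the distribution of $g(tZ+\sqrt{1-t^2}\,W)$ given $g$ and $Z$. For $s,t\in(0,1]$, the vectors $sZ+\sqrt{1-s^2}\,W$ and $tZ+\sqrt{1-t^2}\,W'$ are $st$-correlated, and they are independent given $g$ and $Z$. So $K(st)=\mathbb{E}\,\mu_s^{\top}\mu_t$. In particular $K(t^2)=\mathbb{E}\Vert\mu_t\Vert^2\in(0,1]$, and Cauchy--Schwarz gives
\[
K(st)^2\le K(s^2)K(t^2).
\]
With $s=e^{-u/2}$ and $t=e^{-v/2}$, this reads $\psi(\frac{u+v}{2})\ge\frac{\psi(u)+\psi(v)}{2}$. Since $\psi$ is continuous on $(0,\infty)$, it is concave.\footnote{For $0<t<1$, $K(t)$ is the integral of the bounded function $\mathbb{P}_g[g(z)=g(z')]$ against a Gaussian density that varies continuously with $t$, so $K$ is continuous there. The midpoint inequality gives the concavity inequality for dyadic weights, and passing to all weights uses continuity only at interior points.}
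\end{proof}

In terms of $\psi$, the hash quality \eqref{eq:rho} becomes
\begin{equation}\label{eq:window}
\rho(M)=\frac{\psi(u)}{\psi(u+\lambda)},\qquad u=\log\frac{M}{\kappa S}\ge0,\qquad \lambda=\log\frac1c>0 .
\end{equation}
The approximation \eqref{eq:cross} has the same form with $\psi(u)=\frac{1-e^{-u}}{1+e^{-u}}=\tanh(u/2)$, which is also nonnegative and concave on $[0,\infty)$.

\section{Norm-range Partition}

\subsection{The Technique and Its Analysis}

Choose one of the four algorithms as the \emph{meta algorithm}, and let $\rho=\rho(M)\in(0,1)$ be its hash quality on the whole dataset. Norm-range partition works as follows.
\begin{itemize}
\item \textbf{Index building.} Sort the items by norm and cut the list into $w$ sub-datasets $\mathcal{S}_1,\dots,\mathcal{S}_w$ of size $N=n/w$. Index each $\mathcal{S}_j$ with the meta algorithm, normalizing by $M_j=\max_{x\in\mathcal{S}_j}\Vert x\Vert$.
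\item \textbf{Query processing.} Query each index with the same $S$ and $c$. Among the returned items, output one with the largest inner product.
\end{itemize}
This solves $(S,c)$-MIPS. Indeed, an item with $q^{\top}x\ge S$ lies in some $\mathcal{S}_j$. With probability at least $1-\delta$, that index returns an item with inner product at least $cS$, and the output is no worse.

Write $\rho_j=\rho(M_j)$.\footnote{The original statement presumes that $\rho_j$ is defined, which means $M_j\ge\kappa S$. We need this only for the sub-datasets that are searched. One with $M_j<S$ has no item with $q^{\top}x\ge S$ and may be skipped, in which case we put $\rho_j=0$ and Lemma~\ref{lem:mono} is trivial. After such skipping the presumption is automatic if $\kappa\le1$, as for Simple-LSH, Cross-LSH and both ALSH algorithms with $m\ge4$.} The final selection and the $w$ searches have total query complexity
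\begin{equation}\label{eq:cost}
f(n)=w+\sum_{j=1}^{w}N^{\rho_j}\log N .
\end{equation}

\begin{lemma}\label{lem:mono}
If $M_j<M$, then $\rho_j<\rho$.
\end{lemma}

\begin{proof}
Let $v<u$ correspond to $M_j<M$ in \eqref{eq:window}, and put $\Delta=\psi(u+\lambda)-\psi(u)$. Since $\rho<1$, we have $\Delta>0$. By concavity, the chords of $\psi$ over $[v,v+\lambda]$ and over $[v,u]$ have slope at least $\Delta/\lambda$, the slope over $[u,u+\lambda]$. Hence $\psi(v+\lambda)\ge\psi(v)+\Delta$ and $0\le\psi(v)<\psi(u)$. Therefore
\[
\rho_j=\frac{\psi(v)}{\psi(v+\lambda)}\le\frac{\psi(v)}{\psi(v)+\Delta}<\frac{\psi(u)}{\psi(u)+\Delta}=\rho. \qedhere
\]
\end{proof}

Let $\rho^{\star}=\max\{\rho_j:\rho_j<\rho\}$. We can now prove the theorem of \citet{source}.

\begin{theorem}\label{thm:main}
Suppose $w=n^{\alpha}$ and at most $n^{\beta}$ sub-datasets have $\rho_j=\rho$, where
\[
0<\alpha<\min\Big\{\rho,\frac{\rho-\rho^{\star}}{1-\rho^{\star}}\Big\},\qquad 0<\beta<\alpha\rho .
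\]
Then $f(n)<n^{\rho}\log n$ for all $n$ above a threshold that depends only on $\alpha$, $\beta$ and $\rho$. If $\alpha$, $\beta$, $\rho$ and $\rho^{\star}$ stay fixed as $n$ grows, then $f(n)=o(n^{\rho}\log n)$.
\end{theorem}

\begin{proof}
Every $M_j$ is at most $M$, so by Lemma~\ref{lem:mono} no $\rho_j$ exceeds $\rho$. Thus at most $n^{\beta}$ of the $\rho_j$ equal $\rho$, and the rest are at most $\rho^{\star}$. Substituting $N=n^{1-\alpha}$ and $w=n^{\alpha}\le n^{\rho}$ in \eqref{eq:cost} gives
\[
\frac{f(n)}{n^{\rho}\log n}\le\frac1{\log n}+(1-\alpha)\Big(n^{\beta-\alpha\rho}+n^{\alpha(1-\rho^{\star})-(\rho-\rho^{\star})}\Big).
\]
Both exponents are negative by hypothesis. So the right side is below $1$ once $1/\log n+n^{\beta-\alpha\rho}\le\alpha$, and it tends to $0$ when the exponents are fixed.
\end{proof}

The proof applies unchanged to any other meta algorithm whose hash quality has the form \eqref{eq:rho} for a Gaussian hash family, whether or not $K$ has a closed form.

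\subsection{Remarks on $L_2$-ALSH}\label{subsec:remarks}

Neither of the following remarks is used above.

\textbf{The gap in the earlier proof}. The argument of \citet{source} for $L_2$-ALSH asserts that $\log F_r(D)/\log F_r(\gamma D)$ increases with $D$ for fixed $r$ and $\gamma>1$. With $\theta=\sqrt{2/\pi}/r$ and $\Phi$ the standard normal distribution function, the formula of \citet{diim} is
\[
F_r(D)=1-2\Phi(-r/D)-\theta D\big(1-e^{-r^2/(2D^2)}\big).
\]
As $D\to0$ this is $1-\theta D+o(D^2)$, so
\[
\frac{\log F_r(D)}{\log F_r(\gamma D)}=\frac1\gamma\Big(1-\frac{(\gamma-1)\theta D}{2}+o(D)\Big).
\]
For small $D$ the ratio lies below its limit at $0$, so it is not increasing. Lemma~\ref{lem:mono} shows that the conclusion they drew is nevertheless correct.

\textbf{The error term}. The convention of dropping $\varepsilon$ cannot be removed from Lemma~\ref{lem:mono} for all parameters. Take $m\ge4$ and put $z=US/M$. With $\varepsilon$ kept, the hash quality of $L_2$-ALSH given in \citet{source} is
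\[
\frac{\log F_r\big(\sqrt{1+m/4-2z+z^{2^{m+1}}}\big)}{\log F_r\big(\sqrt{1+m/4-2cz}\big)} .
\]
As $F_r$ is strictly decreasing, this is below $1$ exactly when $z^{2^{m+1}-1}<2(1-c)$. For $c$ close to $1$, the condition holds for large $M$ and fails at $M=S$.

\section{Conclusion}

In this paper, we gave a short proof that norm-range partition lowers the query complexity of $L_2$-ALSH, Sign-ALSH, Simple-LSH and Cross-LSH, under the conditions of \citet{source}. Cauchy--Schwarz shows that each hash quality is a ratio $\psi(u)/\psi(u+\lambda)$ with $\psi$ concave, and a smaller normalization factor means a smaller $u$. This also explains why one technique helps all four algorithms: the gain comes from the Gaussian projection they share, regardless of how the projection is rounded.

\end{document}
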